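# The Exact Horizon of Recursive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When its questions and answers are ordinary text, a recursive language model can erase a context only by returning from it. We ask how many sequential steps such a model can carry out, and answer exactly. The task is to apply a black-box tool $k$ times to a state of $s$ tokens. At recursion depth $D$, the largest feasible $k$ is $(\lfloor L/s\rfloor-1)^D$ under local space $L$, and $\sum_{i\le D}\binom{\lfloor G/s\rfloor-2}{i}$ under global space $G$. These formulas hold for large $s$, for $D=o(s)$, and for any fixed non-integer ratio of space to $s$ above two. One step beyond them, no generator does noticeably better than guessing, even with arbitrary encodings, sampling, and $2^{o(s)}$ invocations. We also characterize the languages decidable with polynomial context at each polynomially bounded depth. Constant depth gives exactly $\mathsf P$, whereas summarization gives $\mathsf{PSPACE}$.

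## 1 Introduction

Long tasks outgrow a language model's context window. The recursive models of Yang, Srebro and Li (2026) address this with two operations: `call` opens a fresh context for a subtask, and `return` discards that context and appends its answer to the caller. They prove that deep recursion with polynomial context reaches $\mathsf{EXPTIME}$, and that constant depth reaches $\mathsf{PSPACE}$. They conclude that these two operations match any agentic scaffold with the same local space, at constant and at unbounded depth.

The constant-depth result uses a particular device. A child returns an *unclosed call*, control token included. The parent closes it, which removes the answer from the parent's context, so the parent can loop forever without growing. Their definition permits this. The later formulation of Yang, Li, McAllester and Srebro (2026) does not, since it allows only ordinary tokens in questions and answers. We call models with this restriction *well-formed*. In a well-formed model, a context only grows until it is discarded.

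How long a computation can `call` and `return` then sustain? We study the most basic long-horizon task: update an $s$-token state $k$ times using a tool. A summarization loop does this with room for three states and a counter. A recursive model can split the steps into $b$ blocks, store a state between blocks, and recurse, which reaches $k=b^D$ at depth $D$.

It is not clear that this is the best strategy. A context of $L$ tokens can make about $L$ calls with one-token answers, so counting calls only gives a bound of order $L^D$. A context can also store fragments or combinations of states. For example, write $x_i$ for the $i$th state and consider a context holding $x_5$, $x_{50}$ and the tokenwise sum $x_{10}+x_{100}$. It uses the space of three states, yet it can produce any of four states without querying that state's predecessor.

We prove that none of this helps, even by one step. If the context has room for $b+1$ states and not for $b+2$, the horizon is exactly $b^D$. Under a budget on the whole stack, the horizon is exactly a binomial sum. The proof never decides which states a context stores. It partitions the states visited by a context's children into classes, each of which can be recovered from the context all at once.

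Without tools, we show that polynomial context and depth $D$ capture simultaneous polynomial space and time $n^{O(D)}$. The constant-depth theorem therefore cannot be made well-formed unless $\mathsf P=\mathsf{PSPACE}$. Finally, we quantify two changes to the stack rules. Keeping questions in the parent halves the base of the horizon, and allowing $\rho$ summaries per context multiplies the base by about $\rho+1$.

## 2 Well-Formed Recursive Models

**Stack Rules.** Let $\Sigma$ be a fixed set of $V\ge2$ ordinary tokens, and let $g:\Sigma^s\to\Sigma^s$ be a tool. A model maintains a stack of *frames*, each a string in $\Sigma^*$. Initially the only frame is the prompt.

In each *round*, the generator reads the top frame $y$ and outputs $yzB$. Here $z\in\Sigma^*$, and $B$ is a block consisting of two control tokens around a *payload* in $\Sigma^*$.

- If $B=\langle\texttt{call}\rangle q\langle/\texttt{call}\rangle$, the frame becomes $yz$ and a new frame $q$ is pushed.
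- If $B=\langle\texttt{return}\rangle a\langle/\texttt{return}\rangle$, the frame is popped and $a$ is appended to its parent. At the root, $a$ is the output.
- If $B=\langle\texttt{tool}\rangle x\langle/\texttt{tool}\rangle$ with $x\in\Sigma^s$, the frame becomes $yz\,g(x)$. We say that $x$ is *queried*.

Unless stated otherwise, the generator is an arbitrary function of $y$ and fresh random coins. It may depend on all parameters, but not on $g$.

**Resources.** As in Yang, Srebro and Li (2026), *local space* $L$ bounds the length of every generator output $yzB$, and *depth* $D$ bounds the number of frames on the stack. *Global space* $G$ bounds the total length of the stack between rounds. We write $T$ for a bound on the number of rounds. A run that exceeds a budget counts as a failure.

**Definition 1 (Iteration Task).** In $\mathsf{Iter}_k$, the prompt is $x_0\in\Sigma^s$. With $x_{i+1}=g(x_i)$, the model must output the first token of $x_k$. A *random instance* has $x_0$ and $g$ independent and uniform.

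The tool may represent an environment, a retrieval system, or one iteration of another agent. The *horizon* is the largest $k$ that a given budget supports.

### 2.1 Variants

**Variant 1: Question Preservation.** A call leaves $yzq$ in the parent in place of $yz$. Yang, Srebro and Li use this rule in their SAT experiments.

**Variant 2: Rewriting.** A fourth block replaces the current frame by its payload, as in summarization. Each frame may use it at most $\rho$ times.

These variants appear only in Section 4.

## 3 Horizon of Recursive Models

### 3.1 Main Result

**Theorem 1 (Exact Horizon).** *Fix a non-integer $\lambda>2$, and let $1\le D=o(s)$. Consider well-formed models of depth $D$ under one of two budgets, and put*

$$
H=\begin{cases}(\lfloor\lambda\rfloor-1)^D&\text{under local space }\lambda s,\\[4pt] \displaystyle\sum_{i=0}^{D}\binom{\lfloor\lambda\rfloor-2}{i}&\text{under global space }\lambda s.\end{cases}
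$$

*The following hold for all large $s$.*

1. *For every $k\le H$, a deterministic model solves every instance of $\mathsf{Iter}_k$ in $2^{O(D)}$ rounds.*
2. *For $H<k\le2^{o(s)}$, every model with $2^{o(s)}$ rounds solves a random instance with probability at most $1/V+2^{-\Omega(s)}$.*

For example, with room for $4.5$ states in each context and depth three, a model can take 27 steps and cannot take 28. The spare half state adds nothing to the horizon. Under a global budget, the horizon never exceeds $2^{\lfloor\lambda\rfloor-2}$.

**Remark 1: Deterministic decoding.** A terminating deterministic model uses at most $2L^D$ rounds (Lemma 9). Under the local budget with $D=o(s/\log s)$, its round bound is therefore automatic. A sampled model needs the explicit bound, because it can repeat calls that return nothing.

**Remark 2: Removing the round bound.** Part 2 without a round bound would imply that logspace has no polynomial-size formulas. Indeed, such formulas would compute $\mathsf{Iter}_k$, for $k\le V^s$, from $x_0$ and the table of $g$, with fan-in two and depth $O(s)$. A frame holding $x_0$ and a gate address can evaluate $\lfloor\log_2s\rfloor$ levels using at most $s$ one-token answers. Local space $O(s)$ and depth $O(s/\log s)$ would then suffice for all these $k$.

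### 3.2 Joint Local and Global Budgets

Theorem 1 follows from two non-asymptotic bounds governed by one recurrence. A frame that holds $i$ states leaves room for $i$ fewer states below it.

**Definition 2 (Horizon Function).** Let $h_b(0,m)=h_b(D,0)=1$, and for $D,m\ge1$ let

$$
h_b(D,m)=\sum_{i=1}^{\min(b,m)}h_b(D-1,m-i).
$$

One of $b,m$ may be $\infty$, which removes the corresponding budget below.

**Theorem 2 (Lower Bound).** *Let $0<\eta<1$, and suppose that*

$$
w:=\left\lceil\log_V(8k^2sT^3/\eta)\right\rceil<s.
$$

*Let $b,m\ge1$ be integers with $L<(b+2)(s-w)$ and $G<(m+2)(s-w)$. If $k>h_b(D,m)$, then every well-formed model with budgets $L,G,D,T$ solves a random instance of $\mathsf{Iter}_k$ with probability at most $1/V+\eta$.*

**Theorem 3 (Construction).** *Let $b,m,D\ge1$, $1\le\pi\le s$ and $1\le k\le h_b(D,m)$ be integers. Put $T_0=3k\lceil s/\pi\rceil^{D-1}$ and $\delta=\lceil\log_VT_0\rceil$. A deterministic well-formed model solves $\mathsf{Iter}_k$ with depth $D$, at most $T_0$ rounds, and local space*

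$$
(b+1)s+\pi+2\delta+2.
$$

*If $\pi=s$, its global space is at most $(m+1)s+m\delta$.*

The parameter $\pi$ is the length of an answer. A nearly full frame has no room to return a whole state, so its parent calls it several times and collects the state in pieces. With $\pi=s$, nothing is recomputed.

When $L/s\to\infty$ and $\log(kT)=o(s)$, the two bounds place the horizon under local space $L$ at $((1+o(1))L/s)^D$. The proofs of Theorems 1–3 are in Appendices A–C.

### 3.3 Shallow Recursion Without Tools

Write $\mathsf{TM}(S,T)$ for the languages decidable in simultaneous space $O(S)$ and time $O(T)$.

**Theorem 4 (Well-Formed Models with Polynomial Context).** *Let $D(n)\ge1$ be polynomially bounded and computable in time $\mathrm{poly}(n)$. Deterministic well-formed models with no tool, a polynomial-time generator, polynomial local space and depth $D(n)$ decide exactly*

$$
\bigcup_{c\ge1}\mathsf{TM}\big(n^c,\;n^{cD(n)}\big).
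$$

*In particular, every constant depth gives exactly $\mathsf P$.*

The proof is in Appendix D. The Transformers of Yang, Srebro and Li are polynomial-time generators. A well-formed version of their constant-depth theorem would thus give $\mathsf{SPACE}(n)\subseteq\mathsf P$, and hence $\mathsf P=\mathsf{PSPACE}$ by padding. Their unbounded-depth theorem uses only ordinary payloads and is unaffected.

## 4 Generalization to Other Stack Rules

In this section there is no global budget, and $w<s$ is as in Theorem 2.

**Theorem 5 (Question Preservation).** *Let $a\ge2$ be an integer. Under question preservation, if $L<(2a+2)(s-w)$ and $k>3a^D$, the success probability on a random instance is at most $1/V+2\eta$. Conversely, every $k\le a^D$ is achievable with local space $(2a+2)(s+O(\log 2k))$ and $O(k)$ rounds.*

A preserved question occupies the space of a state while adding no information to the parent. The base falls from about $L/s$ to about $L/2s$.

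**Theorem 6 (Bounded Rewriting).** *Let $b\ge1$ be an integer, and allow $\rho$ rewrites per frame. If $L<(b+2)(s-w)$ and $k>((\rho+1)b)^D$, the success probability on a random instance is at most $1/V+\eta$. Conversely, every $k\le((\rho+1)b)^D$ is achievable with local space $(b+2)s+O(\log 2k)$ and $O(k)$ rounds.*

This interpolates between pure recursion, at $\rho=0$, and summarization, at $D=1$ with unbounded $\rho$. Both proofs are in Appendix E.

## 5 Discussion

### 5.1 Choice of Primitives

Passing control tokens through a return value supplies a third primitive, the tail call. A runtime that treats a sub-agent's answer as plain text loses it. If such a runtime also limits depth, it needs an explicit rewrite or tail-call operation to run long loops.

### 5.2 Limitations

The exact formulas concern a black-box tool. A particular update rule may have shortcuts. Our lower bounds cover all generators, including Transformers, but we do not compile the constructions into Transformers. When the local and global budgets bind together, Theorems 2 and 3 can differ by one state of local space. We also leave open how much recomputation is needed to reach the full horizon.

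## 6 Related Work

**Recursion in Language Modeling.** The model, the two space measures and question preservation are due to Yang, Srebro and Li (2026). Their depth comparisons separate constant from unbounded depth under complexity assumptions. Yang, Li, McAllester and Srebro (2026) restrict payloads to ordinary tokens and study generalization. Yang et al. (2025) prove that summarization simulates space-bounded computation. We know of no earlier determination of the horizon at a given depth and context size.

**Pebbling and Checkpointing.** Our construction is recursive checkpointing in the style of Bennett (1989) and Griewank (1992). Binomial reach appears in Griewank's schedules, and Li and Vitányi (1996) determine the exact reach of Bennett's pebble game. Those games store whole states.

Lower bounds for arbitrary encodings, obtained by extracting oracle values from memory, appear in Frank and Ammer (2017), Dwork, Naor and Wee (2005), and Dziembowski, Kazana and Wichs (2011). Lemma 7 is an instance of that idea. Alwen et al. (2016) study the difficulty caused by storing combinations of values. Our new step is Lemma 8, which composes the extraction bound across a stack with no loss per level. Its partition by rank resembles the proof of Mirsky's (1971) theorem on antichains.

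**Small-Depth Circuits.** A deterministic model with local space $O(s)$ unrolls into a circuit of depth $O(D)$ and size polynomial in $N=V^s$. Rossman (2014, 2024) proves an $\Omega(\log k)$ depth bound for composing permutations when $k\le\log\log N$, which here means $k=O(\log s)$. Chen, Oliveira, Servedio and Tan (2016) prove $\Omega(\log k/\log\log k)$ for much larger $k$, for connectivity in general graphs. These results treat a stronger model and do not determine the base of the horizon.

## 7 Conclusion

With ordinary questions and answers, each level of recursion multiplies the horizon by the number of whole states that fit in a context, minus one. Encoding and sampling do not increase this factor. Shallow recursion matches summarization only when the stack rules provide some way to overwrite a context.

## A Proof of Theorem 2

Put $N=V^s$ and $\sigma=s-w$. Let round $\tau$ use coins $\omega_\tau$, and fix $\omega_1,\dots,\omega_T$. It suffices to prove the bound for each such choice. Call $x_0,\dots,x_{k-1}$ the *chain states*. The chain is *simple* if they are distinct, which fails with probability at most $k^2/N\le\eta/8$.

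**Fresh Indices.** Suppose that we run a deterministic algorithm, which queries a set $Q$, and afterwards reveal the chain in order. Call an index $i\ge1$ *fresh* if

$$
x_{i-1}\notin Q\cup\{x_0,\dots,x_{i-2}\}.
$$

Freshness is determined before $x_i$ is revealed. At a fresh index, $x_i$ is uniform conditional on everything revealed so far. If the algorithm is not given $x_0$, we count index $0$ as fresh too.

### A.1 Extracting States from a Frame

For a string $y$ and $1\le\tau\le\tau'\le T$, the *replay* $R(y,\tau,\tau')$ starts the model at round $\tau$ with the one-frame stack $[y]$. It executes rounds $\tau,\dots,\tau'-1$, using $g$ to answer queries. If round $\tau'$ would query $x$, it outputs $x$ *without querying it*. In every other case, including earlier termination, it fails.

The generator sees only the top frame. So if $y$ is the top frame at round $\tau$ of the real run, the replay agrees with the real run until that frame returns.

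An *extractor of size $u$ with advice $y$* is a list of $u$ replays, each starting from a prefix of $y$. It *succeeds* if the replays output $u$ distinct chain states and no replay queries any of these $u$ states.

**Lemma 7 (Extraction).** *With probability at least $1-0.52\eta$, either the chain is not simple, or every successful extractor, of any size $u\ge1$, has advice of length at least $u\sigma$.*

*Proof.* Fix an extractor of size $u\le k$. It is a deterministic algorithm that is not given $x_0$. Run it. Let $Q$ be its set of queries, and let $A$ consist of $Q$ and its outputs, so that $|A|\le uT$.

Suppose the chain is simple and the extractor succeeds, with outputs $x_{p_1},\dots,x_{p_u}$ where $p_1<\dots<p_u$. Put $p_0=-1$. For each $a\in\{1,\dots,u\}$, the index $p_{a-1}+1$ is fresh, since it is $0$ or follows an unqueried state. Let $i$ be the largest fresh index in $(p_{a-1},p_a]$. If $i=p_a$, then $x_i$ is an output. Otherwise $i+1$ is not fresh, so $x_i\in Q$. In both cases $x_i\in A$.

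Thus $u$ fresh indices have their states in $A$. This has probability at most

$$
\binom ku\left(\frac{uT}{N}\right)^u\le\left(\frac{ekT}{N}\right)^u.
$$

There are fewer than $V^{u\sigma}$ strings of length less than $u\sigma$. Given one, each replay has at most $u\sigma\le ks$ choices of prefix and $T^2$ choices of rounds. A union bound gives failure probability at most

$$
\sum_{u\ge1}\left(ek^2sT^3V^{-w}\right)^u\le\sum_{u\ge1}(e\eta/8)^u\le0.52\eta.\qquad\square
$$

### A.2 Counting the States a Frame Covers

Assume that the chain is simple, that the conclusion of Lemma 7 holds, and that the run terminates within its budgets.

A frame *covers* a chain state if it or one of its descendants queries that state. Its *height* is the number of levels in its call subtree, including itself. Its *room* is $G$ minus the total length of its ancestors, which is constant during its lifetime.

We use two facts about $h_b(j,\mu)$: it is at least $1$, and it is nondecreasing in $\mu$. Both follow by induction on $j$, using $h_b(j,0)=h_b(j,1)=1$ and a termwise comparison of the defining sums.

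**Lemma 8 (Coverage).** *For $j\ge1$ and $\mu\ge0$, a frame of height at most $j$ and room less than $(\mu+2)\sigma$ covers at most $h_b(j,\mu)$ chain states. For $\mu=\infty$, no condition on room is imposed.*

*Proof.* We use induction on $j$. An *action* of the frame is either a tool query or a call together with the child's entire run. Its *trace* lists the distinct chain states queried during that action, in order of their first query within it. We ignore actions with empty traces.

**Stages.** Consider an action begun when the frame's content is $y$. Replaying from $y$ to the action's first chain query is a successful extractor of size one, so $|y|\ge\sigma$. If the action is a call, the same argument applied to the child's initial frame shows that its payload has length at least $\sigma$. A tool query has a payload and a result of length $s\ge\sigma$.

Hence $|y|+\sigma$ is at most $L$ and at most the frame's room. The *stage* $i=\lfloor|y|/\sigma\rfloor$ of the action therefore satisfies

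$$
1\le i\le\min(b,\mu).
$$

If $\mu=0$, there are no such actions and we are done.

A child called at stage $i$ has height at most $j-1$ and room less than $(\mu-i+2)\sigma$. By induction, the trace of that call has length at most

$$
r_i:=h_b(j-1,\mu-i).
$$

The trace of a tool query has length $1\le r_i$, and these are the only actions when $j=1$. Note that $r_1\ge r_2\ge\cdots$.

**Ranks.** Number the entries of each trace from its end, so that the last entry has position $1$. The *rank* of a covered state is its largest position in any trace of this frame. Let $X_z$ be the set of states of rank $z$, and suppose that it is nonempty.

For each $x\in X_z$, choose an action in whose trace $x$ has position $z$. Replay that action from its beginning to its first query of $x$, so that the replay outputs $x$. Every chain state queried by this replay comes earlier in the same trace, and so has rank greater than $z$. Therefore *none of these replays queries any member of $X_z$*.

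The frame only grows, so all these replays start from prefixes of the longest starting content, say $y^*$. They form a successful extractor with advice $y^*$. By Lemma 7,

$$
|X_z|\le\lfloor|y^*|/\sigma\rfloor=:i^*.
$$

A chosen action starting from $y^*$ has stage $i^*$ and a trace of length at least $z$. Hence $r_i\ge z$ for every $i\le i^*$, and so $|X_z|\le\#\{i:r_i\ge z\}$. Summing over ranks gives

$$
\sum_{z\ge1}|X_z|\le\sum_{z\ge1}\#\{i:r_i\ge z\}=\sum_{i=1}^{\min(b,\mu)}r_i=h_b(j,\mu).\qquad\square
$$

### A.3 Completing the Proof

Run the model for at most $T$ rounds, let $Q$ be its set of queries, and then reveal the chain. With probability at least $1-kT/N\ge1-\eta/8$, no fresh index $i\in\{1,\dots,k-1\}$ has $x_i\in Q$.

Assume this event, simplicity, and the conclusion of Lemma 7. If the run terminates within its budgets, Lemma 8 at the root shows that it queries at most $h_b(D,m)<k$ chain states. So $x_i\notin Q$ for some $i<k$. Then $i+1$ is fresh, and if $i+1<k$ it follows that $x_{i+1}\notin Q$. Continuing in this way, index $k$ is fresh.

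The probability that $k$ is fresh and the output equals the first token of $x_k$ is at most $1/V$. The excluded events have total probability at most $\eta/8+\eta/8+0.52\eta<\eta$. $\square$

## B Proof of Theorem 3

**Recursive Construction.** A *task* $(j,\mu,n,I)$ has $j,\mu\ge1$, $1\le n\le h_b(j,\mu)$, and an interval $I\subseteq\{1,\dots,s\}$ of size at most $\pi$. Given a state $x$, it returns the tokens of $g^n(x)$ at positions $I$. The root task is $(D,m,k,\{1\})$.

Write $n=n_1+\dots+n_p$, with $p\le\min(b,\mu)$ and $1\le n_i\le h_b(j-1,\mu-i)$. If $n\ge2$, then $\min(b,\mu)\ge2$. In that case we ensure $p\ge2$ by taking $n_1=\min(n-1,h_b(j-1,\mu-1))$ and continuing greedily.

For $i=1,\dots,p$, let $x$ be the newest complete state in the frame.

1. If $n_i=1$, query $x$.
2. If $n_i>1$ and $i<p$, partition $\{1,\dots,s\}$ into $\lceil s/\pi\rceil$ consecutive intervals $I'$ of size at most $\pi$. Call $(j-1,\mu-i,n_i,I')$ on $x$ for each interval in order. The answers concatenate to $g^{n_i}(x)$.
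3. If $n_i>1$ and $i=p$, call $(j-1,\mu-i,n_i,I)$ on $x$ once.

Then return the requested tokens. Since $n_i>1$ forces $j-1\ge1$ and $\mu-i\ge1$, every child task is valid and the depth is at most $D$. Correctness follows by induction on $j$.

**Rounds.** Each step of the chain is executed at most $\lceil s/\pi\rceil^{D-1}$ times. Unless $k=1$, every frame makes at least two calls or queries, so there are no more frames than queries. Each frame accounts for at most one call and one return. The total is at most $T_0$ rounds.

**Context Format.** The call tree does not depend on $x_0$ or $g$. A question consists of a state followed by a $\delta$-token header naming a node of this tree. The root, recognized by its initial length $s$, writes its own header in the first round. A frame's header and length determine which instruction comes next.

**Space.** When a frame acts for part $i$, it holds $i$ complete states, and it holds a fragment of another only if $i<p$. Its length is thus at most $bs+\delta$, and the block adds at most $s+\delta+2$. When it returns, its length is at most $(b+1)s+\delta$, and the block adds at most $\pi+2$. This proves the local bound.

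If $\pi=s$, a frame suspended in part $i$ holds exactly $i$ states and passes the parameter $\mu-i$ to its child. A top frame with parameter $\mu$ holds at most $\mu+1$ states. The stack therefore holds at most $m+1$ states and $m$ headers. $\square$

## C Proof of Theorem 1

The recurrence gives $h_b(D,\infty)=b^D$. For $D\ge1$ and $m\ge2$, it also gives

$$
h_\infty(D,m)=h_\infty(D,m-1)+h_\infty(D-1,m-1).
$$

Since $h_\infty(0,m)=h_\infty(D,1)=1$, Pascal's rule yields $h_\infty(D,m)=\sum_{i=0}^D\binom{m-1}{i}$.

Take $(b,m)=(\lfloor\lambda\rfloor-1,\infty)$ for the local budget, and $(b,m)=(\infty,\lfloor\lambda\rfloor-1)$ for the global budget. In both cases $H=h_b(D,m)$.

For part 1, apply Theorem 3 with $\pi=\lfloor(\lambda-\lfloor\lambda\rfloor)s/2\rfloor$ in the local case and $\pi=s$ in the global case. Then $T_0=2^{O(D)}$ and $\delta=o(s)$, so the space used is at most $\lambda s$ for large $s$.

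For part 2, choose $\varepsilon>0$ with $\lambda<(\lfloor\lambda\rfloor+1)(1-2\varepsilon)$, and set $\eta=V^{-\varepsilon s}$. Then $w\le2\varepsilon s$ for large $s$, and Theorem 2 applies. $\square$

## D Proof of Theorem 4

**Lemma 9 (Round Count).** *A terminating deterministic well-formed run with local space $L$ and depth $D$ has at most $2L^D$ rounds.*

*Proof.* If a frame had the same content in two of its consecutive rounds, it would repeat the same action forever. Its length therefore increases strictly, so it has at most $L$ rounds. The total is at most $L+L^2+\dots+L^D\le2L^D$, since $L\ge2$. $\square$

For one inclusion, simulate the stack directly. It occupies polynomial space, each round takes polynomial time, and Lemma 9 bounds the number of rounds by $n^{O(D(n))}$.

For the other, take a machine with polynomial space and time $n^{O(D(n))}$, and let its halting configurations be fixed points. Choose a polynomial $b(n)$ such that $b^{D(n)}$ bounds its running time. A frame at level $j$ receives the input, $j$ and a configuration, and advances the configuration by $b^j$ steps.

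At level $1$, the generator does this itself in polynomial time. At a higher level, the frame makes $b$ successive calls at level $j-1$, each on the newest configuration. The root works at level $D(n)$ from the initial configuration and returns the final decision. Every frame holds at most $b+1$ configurations, so local space is polynomial. $\square$

## E Proofs of Theorems 5 and 6

Lemma 7 and Appendix A.3 apply under both variants, with replays following the modified stack rules. So do the bounds $|y|+\sigma\le L$ and $|q|\ge\sigma$ for an action with nonempty trace, starting content $y$ and payload $q$. It remains to bound $c_j$, the maximum coverage at height at most $j$. We set $c_0=1$ for a tool query, and take $c_j\ge1$ throughout.

**Question Preservation.** The rank argument of Lemma 8 gives $|X_1|\le2a$. For higher ranks we use a second type of extractor. Its advice is split as $v_1\cdots v_u$, and its replays are $R(y_i,\tau_i,\tau_i')$, where

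$$
y_1=v_1,\qquad y_{i+1}=y_i\,z_i\,q_i\,v_{i+1}.
$$

Here $z_i$ and $q_i$ are the text and call payload generated from $y_i$ with coins $\omega_{\tau_i}$. The extractor fails if that round is not a call. These extractors are specified by the advice, the cut positions and the rounds. The count in Lemma 7 is therefore unchanged, and its conclusion holds for them except with a further probability $0.52\eta$.

Let $z\ge2$ and $u=|X_z|\ge1$. The actions chosen for $X_z$ are calls, since their traces have length at least two. They are distinct, since a trace has only one entry at position $z$. Order them by time. Their questions remain in the frame, so their replays form a successful extractor of the second type, with advice length at most

$$
|y_u|-(u-1)\sigma\le L-u\sigma.
$$

Hence $2u\sigma\le L$, and $u\le a$. Ranks are at most $c_{j-1}$, so $c_j\le2a+(c_{j-1}-1)a$. This gives $c_D\le a^D+\sum_{i=1}^Da^i\le3a^D$.

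For the converse, use Appendix B with $b=a$, $m=\infty$ and $\pi=s$. A generator output contains the frame's own question, at most $a$ preserved questions, at most $a$ answers, and one payload. Each has length at most $s+\delta$. $\square$

**Bounded Rewriting.** A frame's lifetime splits into at most $\rho+1$ stretches in which it only grows. Apply the rank argument to each stretch separately. There are at most $c_{j-1}$ ranks, and each class has at most $b$ states. Thus $c_j\le(\rho+1)b\,c_{j-1}$.

For the converse, use Appendix B with $\pi=s$, splitting each task into at most $(\rho+1)b$ parts. After every $b$ parts, if more remain, rewrite the frame to its newest state and a new header. This takes $O(k)$ rounds, so headers have length $O(\log 2k)$. A generator output holds at most $b+2$ states, two headers and two control tokens. $\square$
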